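# Optimal bounds for measuring separability of covariance operators by partial inner products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagchi and Dette (2020) replace the squared Hilbert–Schmidt distance $D$ between a covariance operator and the separable operators by a surrogate computed from two partial inner products. We determine how well any deterministic, adaptive rule can approximate $D$ if it is given the norm, the trace and $k\ge2$ partial inner products of the covariance operator. If the smaller factor space has dimension $n\ge(4k)^8$, the optimal worst-case relative error is, up to absolute constants,
$$\frac1k\sinh^2\Big(\frac{\log n}{2(k-1)}\Big).$$
Approximation within a factor two therefore takes a number of partial inner products of order $\log n/\log\log n$. If both spaces are infinite dimensional, no such rule attains a finite factor. In that case we also find the optimal error, in a corresponding parameter range, when the ratio of trace to Hilbert–Schmidt norm is bounded. It is attained by starting from the square root of a partial trace. The lower bounds do not extend to randomized rules.

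## 1 Introduction

Space-time fields, images and spectrograms are commonly modelled as random elements of a tensor product $H_1\otimes H_2$ of Hilbert spaces. Their covariance operator $C$ is often too large to work with and is replaced by a separable operator $C_1\otimes C_2$. The error of the best such replacement is
$$D=D(C)=\inf_{C_1,C_2}\|C-C_1\otimes C_2\|_2^2\tag{1.1}$$
[see Van Loan and Pitsianis (1993) and Genton (2007)].

Several methods assess separability without forming $C$. Aston et al. (2017) work with partial traces. Bagchi and Dette (2020) contract $C$ with a fixed operator $\Delta$, which we call a *probe*, and then contract $C$ with the result. These two *partial inner products* yield an explicit upper bound $D_0$ for $D$, on which their test is based. Masak et al. (2023) repeat the contractions in a power iteration. For recent tests based on whitening we refer to Sung and Hoff (2025) and Masak et al. (2026).

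For consistency of a test of exact separability it is enough that $D_0$ and $D$ vanish together. Confidence intervals and tests of approximate separability require more. Dette et al. (2022) pointed out that the surrogates can overstate the deviation, and compared them with $D$ in examples. To our knowledge it has remained open how large the discrepancy can be, and how much of it can be removed by better or additional probes.

In this paper we answer these questions for deterministic rules. Define
$$g(\ell,n)=\frac4\ell\sinh^2\Big(\frac{\log n}{2\ell}\Big).\tag{1.2}$$
This is of order $n^{1/\ell}/\ell$ for $\ell\le\log n$, and of order $(\log n)^2/\ell^3$ for $\ell\ge\log n$. Our main result, Theorem 3.3, identifies the smallest worst-case relative error achievable with $k$ partial inner products.

* If $n=\min(\dim H_1,\dim H_2)$ is finite, $k\ge2$ and $n\ge(4k)^8$, it is of order $g(k-1,n)$.
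* If both spaces are infinite dimensional and $\operatorname{tr}C\le\tau\|C\|_2$, where $k\ge3$ and $\tau\ge(4k)^8$, it is of order $g(k-2,\tau)$.

A partial inner product is a matrix-vector product with a rearrangement of $C$, and such products have been studied extensively for general matrices. Lower bounds are due to Nemirovsky and Yudin (1983), Simchowitz et al. (2018), Bakshi et al. (2022) and Bakshi and Narayanan (2023). They hide the solution by rotating the matrix, which in our setting destroys the positivity of $C$. Positivity changes the problem, because it supplies a probe that is always correlated with the solution. We keep the resisting-oracle idea of Nemirovsky and Yudin, but replace rotations by successive splittings of nonnegative vectors.

The matching algorithm is the bidiagonalization of Golub and Kahan (1965), which Van Loan and Pitsianis (1993) already proposed for (1.1). The usual gap-free analysis gives an error of order $(\log n/k)^2$ relative to the largest squared singular value [see Kuczyński and Woźniakowski (1992)]. We need a sharp bound relative to $D$. Cubic decay in $k$, up to logarithms, was discovered by Bakshi et al. (2022) for a randomized algorithm. We obtain the exact order by a different argument.

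Section 2 fixes the notation and computes the exact worst-case ratio $D_0/D$ for every self-adjoint probe. Section 3 contains the lower and upper bounds. Power iteration and random probes are discussed in Section 4, and three auxiliary results are proved in the Appendix.

## 2 Partial inner products and measures of separability

Let $H_1,H_2$ be real separable Hilbert spaces of dimension at least two. We write $S_2(H_i)$ for the space of Hilbert–Schmidt operators on $H_i$, with norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle$. The projection onto a unit vector $f$ is denoted by $\Pi_f$. The letter $K$ stands for an absolute constant, which may change between statements.

Let $\mathcal C$ be the set of nonzero covariance operators on $H_1\otimes H_2$, that is, of nonzero positive semidefinite operators with finite trace. Put
$$\mathcal C_\tau=\{C\in\mathcal C:\operatorname{tr}C\le\tau\|C\|_2\}.$$
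For $C\in\mathcal C$ and a bounded operator $A$ on $H_1$, the partial inner product $T_1(C,A)\in S_2(H_2)$ is defined by
$$\langle T_1(C,A),B\rangle=\operatorname{tr}\big(C(A\otimes B)\big),\qquad B\in S_2(H_2).$$
The operator $T_2(C,B)\in S_2(H_1)$ is defined symmetrically. In particular $T_1(C,I)$ is a partial trace. For the empirical covariance of centered data matrices $X_1,\dots,X_N$ we have $T_2(\widehat C_N,B)=N^{-1}\sum_iX_iBX_i^{\top}$, which takes one pass through the data.

The map $B\mapsto T_2(C,B)$ from $S_2(H_2)$ to $S_2(H_1)$ has Hilbert–Schmidt norm $\|C\|_2$ and adjoint $T_1(C,\cdot)$. If $\sigma$ denotes its largest singular value, then
$$D=\|C\|_2^2-\sigma^2.\tag{2.1}$$
The first assertion of the next result is essentially known [see Van Loan and Pitsianis (1993) for matrices]. The proof is given in Section A.1.

**Proposition 2.1.** *For $C\in\mathcal C$ there exist positive semidefinite operators $U,V$ with $\|U\|_2=\|V\|_2=1$, $T_1(C,U)=\sigma V$ and $T_2(C,V)=\sigma U$. Moreover $\operatorname{tr}V\ge1$, and the operator $\Delta_C=T_1(C,I)^{1/2}$ satisfies*
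$$\|\Delta_C\|_2^2=\operatorname{tr}C,\qquad\langle\Delta_C,V\rangle^2\ge\sigma .$$

### 2.1 The choice of the probe

If $\Delta\in S_2(H_2)$ and $T_2(C,\Delta)\ne0$, the measure of Bagchi and Dette (2020) is
$$D_0=\min_B\|C-T_2(C,\Delta)\otimes B\|_2^2=\|C\|_2^2-\frac{\|T_1(C,T_2(C,\Delta))\|_2^2}{\|T_2(C,\Delta)\|_2^2}.$$

**Theorem 2.1.**

*(a) Let $\Delta\in S_2(H_2)$ be self-adjoint and nonzero, and let $\lambda=\inf_{\|f\|=1}|\langle\Delta f,f\rangle|$. Then*
$$\sup\Big\{\frac{D_0}{D}:C\in\mathcal C,\ D>0,\ T_2(C,\Delta)\ne0\Big\}=\frac{\|\Delta\|_2^2}{\lambda^2}.$$
*This is infinite if $\dim H_2=\infty$. Otherwise it is at least $\dim H_2$, with equality exactly for multiples of the identity.*

*(b) If $C\in\mathcal C_\tau$ and $\Delta=\Delta_C$, then $D\le D_0\le(1+\tau)D$.*

*Proof.* Write $C=\sigma U\otimes V+E$, so that $\|E\|_2^2=D$ and $T_2(E,V)=0$. Let $a=\langle\Delta,V\rangle$. If $a\ne0$, the choice $B=V/a$ gives
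$$D_0\le\|E\|_2^2+a^{-2}\|T_2(E,\Delta-aV)\|_2^2\le D\,\frac{\|\Delta\|_2^2}{a^2}.\tag{2.2}$$

(a) If $\lambda>0$, then $\Delta$ is definite and $|a|\ge\lambda\operatorname{tr}V\ge\lambda$. This proves the upper bound.

For the lower bound fix orthonormal $e_1,e_2\in H_1$. Suppose first that $\langle\Delta f,f\rangle=0$ for a unit vector $f$, and choose a unit vector $f'$ with $\langle\Delta f',f'\rangle\neq0$. For $C=\Pi_{e_1}\otimes\Pi_f+\varepsilon\Pi_{e_2}\otimes\Pi_{f'}$, the operator $T_2(C,\Delta)$ is a nonzero multiple of $\Pi_{e_2}$. Hence $D_0=1$, while $0<D\le\varepsilon^2$.

Otherwise we may assume that $\Delta$ is positive definite. Let $f$ be a unit eigenvector with eigenvalue $\lambda_f$, and let $\Delta'\neq0$ be a finite partial sum of the spectral expansion of $\Delta-\lambda_f\Pi_f$. For $0<\varepsilon<1$ put
$$C=\Pi_{e_1}\otimes\Pi_f+\varepsilon\,\Pi_{e_2}\otimes\Delta'/\|\Delta'\|_2,\qquad\zeta=\|\Delta'\|_2^2/\lambda_f^2 .$$
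Then $D=\varepsilon^2$ and
$$D_0=1+\varepsilon^2-\frac{1+\varepsilon^4\zeta}{1+\varepsilon^2\zeta}=\varepsilon^2\,\frac{1+\zeta}{1+\varepsilon^2\zeta}.\tag{2.3}$$
Letting $\varepsilon\to0$ and then exhausting the expansion shows that the supremum is at least $\|\Delta\|_2^2/\lambda_f^2$. Finally, $\inf_f\lambda_f=\lambda$. The last two assertions of (a) hold because all eigenvalues of $\Delta$ have modulus at least $\lambda$.

(b) By (2.2) and Proposition 2.1,
$$D_0\le D\operatorname{tr}C/\sigma\le\tau D(1+D/\sigma^2)^{1/2}.$$
This is at most $(1+\tau)D$ if $D\le\sigma^2/\tau$. In the other case $D_0\le D+\sigma^2\le(1+\tau)D$. $\square$

**Remark 2.1.** Bagchi and Dette (2020) use the kernels $1$, $|t-t'|$ and $\exp(-\pi(t^2+t'^2))$ for $\Delta$. Two have rank one, and the remaining one vanishes on the diagonal. Thus $\lambda=0$, and $D_0/D$ is unbounded even on a finite grid. This concerns $D_0$ as a measure and does not affect the consistency of their test. Our criterion for $\Delta$ also differs from the variance criterion which they discuss.

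**Remark 2.2.** The square root in $\Delta_C$ matters. Let $P$ be a projection of rank $j$ with $Pe=0$, let $f\perp f'$, and take
$$C=\Pi_e\otimes\Pi_f+(\tau-1)j^{-1}P\otimes\Pi_{f'}\in\mathcal C_\tau .$$
The calculation in (2.3) shows that, as $j\to\infty$, the ratio $D_0/D$ tends to $\tau$ for $\Delta=\Delta_C$. For $\Delta=T_1(C,I)$ it tends to $1+(\tau-1)^2$.

### 2.2 General rules

A *$(k,m)$-rule* is a deterministic procedure which is told $\|C\|_2$ and $\operatorname{tr}C$ and then runs for $k$ rounds. In each round it selects one of the maps $T_1(C,\cdot)$ and $T_2(C,\cdot)$, and receives its exact values at up to $m$ bounded probes. All choices may depend arbitrarily on the information received so far.

We consider two types of output. A rule returning a number $\widehat D$ has *factor* $\rho$ on a class of covariance operators if $D\le\widehat D\le\rho D$ throughout the class. A rule returning a separable operator $A\otimes B$ has factor $\rho$ if $\|C-A\otimes B\|_2^2\le\rho D$ throughout the class.

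We write $\rho_{k,m}(\cdot)$ for the infimum of the attainable factors. All results below hold for each of the two types. The measure $D_0$ with a fixed probe is computed by a $(2,1)$-rule.

## 3 Optimal approximation factors

### 3.1 A lower bound for all deterministic rules

The hard examples correspond to weighted bipartite graphs whose layers shrink by a factor $\mu$. The layers form a path of norm at most $2$. A small isolated block with the same degrees as the interior layers has norm $\mu^{1/2}+\mu^{-1/2}$. This is the familiar gap between a tree and a finite regular graph. We choose the layers so that each round uncovers at most one of them, whatever the probes are.

The choice relies on the following standard rounding argument [compare Beck and Fiala (1981)], which is proved in Section A.2. For a nonnegative vector $t$, we call the sum $|t|_1$ of its entries its *mass*.

**Lemma 3.1.** *Let $t$ be a nonnegative vector, let $\theta\in(0,1)$, and let $x_1,\dots,x_q$ be vectors of the same dimension. There exists $t'$ with $0\le t'\le t$ and $|t'|_1=\theta|t|_1$ such that $t'-\theta t$ is orthogonal to $x_1,\dots,x_q$, and $t'(i)\in\{0,t(i)\}$ for all but at most $q+1$ coordinates $i$.*

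We call $t'$ a *$\theta$-part* of $t$, *balanced* for $x_1,\dots,x_q$.

**Theorem 3.1.** *Let $k\ge2$, $m\ge1$ and $0<\mu\le1-\frac1{2k}$. Let $\nu$ be a real number with*
$$\mu^{k-1}\nu\ge m(4k)^6,\qquad\nu\le\min(\dim H_1,\dim H_2).$$
*Then*
$$\rho_{k,m}(\mathcal C_{2\mu\nu})\ge1+\frac{(1-\mu)^2}{8k\mu}.$$

*Proof.* Put $h=k-1$ and define nonnegative numbers $\bar\alpha,\bar\beta,\bar\gamma$ by
$$\bar\alpha^2=\frac{2(1-\mu^2)}{2-\mu},\qquad\bar\beta^2=\frac{(1+\mu)^2}{2-\mu},\qquad\bar\gamma^2=\frac{(1+\mu)^2}{\mu},$$
except that $\bar\alpha=0$ if $h=1$. Then
$$2\bar\alpha^2+\bar\beta^2\le4-\frac{3(1-\mu)^2}{2-\mu}\le4\le\bar\gamma^2.\tag{3.1}$$
We also set
$$D_*=\max(h-2,0)+\bar\alpha^2+\bar\beta^2\le2k,\qquad F=D_*+\bar\gamma^2\le k\bar\gamma^2,$$
$$\Theta=\frac{\bar\gamma^2+4}2,\qquad\eta=\frac{\bar\gamma^2-4}4=\frac{(1-\mu)^2}{4\mu}.$$
Fix a rule and tell it that
$$\|C\|_2^2=F-\eta,\qquad\operatorname{tr}C=\bar\gamma\mu\nu.\tag{3.2}$$
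Since $F-\eta\ge3\bar\gamma^2/4$, every covariance operator satisfying (3.2) belongs to $\mathcal C_{2\mu\nu}$. We will answer the probes in a way that is compatible with three such operators.

*Step 1: Reduction to nonnegative matrices.* Let $n=\lceil\nu\rceil$ and fix orthonormal systems $(e_i)_{i\le n}$ in $H_1$ and $(f_j)_{j\le n}$ in $H_2$. A matrix $M$ with nonnegative entries defines the covariance operator
$$C=\sum_{i,j}M_{ij}\,\Pi_{e_i}\otimes\Pi_{f_j}.$$
Its trace is the sum of the entries of $M$, and its Hilbert–Schmidt norm is the Frobenius norm $\|M\|_2$. A partial inner product is determined by the product of $M$ or $M^\top$ with the diagonal of the probe.

The orthogonal projection onto the span of the operators $\Pi_{e_i}\otimes\Pi_{f_j}$ fixes $C$ and maps separable operators to matrices of rank at most one. Hence $D(C)$ equals the squared distance $D(M)$ from $M$ to these matrices. We may also assume that a separable output is such a matrix.

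Write $\mathbb R^{2n}=Z_0\oplus Z_1$ for the two sides of $M$, where $Z_0$ contains the probes of the first round. Indices of the $Z_j$ are read modulo two. For $a\in Z_0$ and $b\in Z_1$ let $a\vee b=b\vee a$ be the corresponding matrix of rank one. Its answer to a probe $x$ from either side is
$$(a\vee b)x=\langle a,x\rangle b+\langle b,x\rangle a .$$

*Step 2: The first $k-1$ rounds.* Choose $t_0\in Z_0$ and $t_1\in Z_1$ with entries in $[0,1]$ and masses $\nu$ and $\mu\nu$, each with at most one entry outside $\{0,1\}$. When the probes of round $i\in\{2,\dots,h\}$ have been selected, let $t_i$ be a $\mu^2$-part of $t_{i-2}$, balanced for all probes of rounds $1,\dots,i$. Thus $t_i\in Z_i$ and $|t_i|_1=\mu^i\nu$.

Put $z_{-1}=0$ and
$$z_j=t_j-t_{j+2}\ge0,\qquad y_i=(1-\mu^2)t_i-\mu^2z_{i-2},\qquad\kappa_j=\frac{\mu^{-j-1/2}}{(1-\mu^2)\nu}.$$
We have $y_1\in Z_1$, and $y_i=t_i-\mu^2t_{i-2}$ for $i\ge2$. Therefore
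$$y_i\text{ is orthogonal to all probes of rounds }1,\dots,i.\tag{3.3}$$
We answer round $i\le h$ according to the matrix
$$M_i=\sum_{j=0}^{i-3}\kappa_j\,z_j\vee z_{j+1}+(1-\mu^2)\big[\kappa_{i-2}z_{i-2}+(1+\mu)\kappa_{i-1}t_i\big]\vee t_{i-1}.$$
For $1\le i<h$ these matrices satisfy
$$M_{i+1}=M_i+\kappa_i\,y_i\vee y_{i+1}.\tag{3.4}$$
To check this, substitute $z_{i-1}=(1-\mu^2)t_{i-1}-y_{i+1}$ and $t_{i+1}=\mu^2t_{i-1}+y_{i+1}$ in $M_{i+1}$. The terms without $y_{i+1}$ add up to $M_i$, because $(1-\mu^2)+\mu(1+\mu)=1+\mu$. The vector multiplying $y_{i+1}$ is
$$\kappa_i\big[-\mu^2z_{i-2}-\mu(1-\mu^2)t_i+(1+\mu)(1-\mu^2)t_i\big]=\kappa_iy_i .$$

*Step 3: The last round.* When the probes of round $k$ have been selected, we make four more splittings, each balanced for all probes of all rounds. Let $w$ be a $\mu/2$-part of $t_{h-1}$, and put $r=t_{h-1}-w$. Then take $\frac12$-parts to write
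$$w=w_1+w_2,\qquad r=r_1+r_2,\qquad t_h=v_1+v_2 .$$
The vectors $y_*=w-\frac\mu2t_{h-1}$, $w_1-w_2$, $r_1-r_2$ and $v_1-v_2$ are orthogonal to all probes, and each has entry sum zero. Define
$$\alpha=\frac{(1-\mu^2)\kappa_{h-2}}{1-\mu/2},\qquad\beta=\frac{(1-\mu^2)(1+\mu)\kappa_{h-1}}{1-\mu/2},\qquad\gamma=2(1-\mu^2)(1+\mu)\kappa_h,$$
and
$$\begin{aligned}
G&=\sum_{j=0}^{h-3}\kappa_j\,z_j\vee z_{j+1}+\alpha\,z_{h-2}\vee r,\\
M^\circ&=G+\tfrac12(\beta r+\gamma w)\vee(v_1+v_2),\\
E&=\tfrac12(\gamma w-\beta r)\vee(v_1-v_2),\\
E'&=\tfrac12\big[\gamma(w_1-w_2)+\beta(r_1-r_2)\big]\vee(v_1-v_2).
\end{aligned}$$
We answer round $k$ according to $M^\circ$. The coefficients satisfy
$$\beta(1-\mu/2)=\gamma\mu/2=(1-\mu^2)(1+\mu)\kappa_{h-1},\qquad\frac{\gamma-\beta}2=\frac{\alpha(1-\mu^2)}{\mu^2}.$$
Substituting $w=\frac\mu2t_{h-1}+y_*$ and $r=(1-\frac\mu2)t_{h-1}-y_*$ therefore gives
$$M^\circ=M_h+\alpha\mu^{-2}\,y_h\vee y_*,\qquad\gamma w-\beta r=(\beta+\gamma)y_*.\tag{3.5}$$
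By (3.3)–(3.5), the matrix $M^\circ$ reproduces all earlier answers, and $E$ and $E'$ annihilate all probes. Consequently every matrix
$$M^\circ+sE\quad(-1\le s\le1),\qquad M^\circ+sE'\quad(0\le s\le1)\tag{3.6}$$
reproduces all answers.

These matrices are nonnegative. Indeed, they are convex combinations of $M^\circ$ and
$$\begin{aligned}
M^\circ+E&=G+\beta\,r\vee v_2+\gamma\,w\vee v_1,\\
M^\circ-E&=G+\beta\,r\vee v_1+\gamma\,w\vee v_2,\\
M^\circ+E'&=G+(\beta r_1+\gamma w_1)\vee v_1+(\beta r_2+\gamma w_2)\vee v_2 .
\end{aligned}$$
Each term that has been added to $M_1$ has a factor with entry sum zero. The matrices (3.6) thus have the same entry sum as $M_1$, namely $(1-\mu^2)(1+\mu)\kappa_0\mu\nu^2=\bar\gamma\mu\nu$. This agrees with (3.2).

*Step 4: Norms and singular values.* Call $z_0,\dots,z_{h-2},r_1,r_2,w_1,w_2,v_1,v_2$ the *pieces*. They add up to $t_0+t_1$, and each has mass at least $(1-\mu)\mu^h\nu/4$. We made $k+2$ splittings. Hence, outside a set of at most $(k+2)(km+1)+2\le4mk^2$ coordinates, the pieces are indicators of disjoint sets.

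For real coefficients $a_p$ indexed by the pieces, the Cauchy–Schwarz inequality gives, at each coordinate $i$,
$$0\le\sum_pa_p^2\,p(i)-\Big(\sum_pa_p\,p(i)\Big)^2\le\max_pa_p^2 .$$
The middle expression vanishes outside the exceptional set. Summing over $i$ yields
$$(1-\epsilon)\sum_pa_p^2|p|_1\le\Big\|\sum_pa_p\,p\Big\|^2\le\sum_pa_p^2|p|_1,\qquad\epsilon=\frac{16mk^2}{(1-\mu)\mu^h\nu}\le\frac1{128k^3}.\tag{3.7}$$

Consider a *model* in which the pieces are replaced by orthogonal vectors $\tilde p$ with $\|\tilde p\|^2=|p|_1$. Define $\tilde M^\circ,\tilde E,\tilde E'$ by the same formulas as $M^\circ,E,E'$. By (3.7), the linear map $\tilde p\mapsto p$ has squared singular values in $[1-\epsilon,1]$. The actual matrices arise by applying this map on both sides of the model matrices.

Inserting the masses shows that, in the model, each term $\kappa_jz_j\vee z_{j+1}$ has norm $1$. The terms $\alpha z_{h-2}\vee r$, $\beta r\vee v_i$ and $\gamma w\vee v_i$ have norms $\bar\alpha$, $\bar\beta$ and $\bar\gamma$, respectively. Thus $\tilde M^\circ+\tilde E$ is the orthogonal sum of a path with weights $1,\dots,1,\bar\alpha,\bar\beta$ and a single edge of weight $\bar\gamma$ between $\tilde w$ and $\tilde v_1$. The same holds for $\tilde M^\circ-\tilde E$, with $\tilde v_2$ in place of $\tilde v_1$.

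The path has operator norm at most $2$. To see this, bound the terms of its quadratic form by
$$2ab\le a^2+b^2,\qquad2\bar\alpha ab\le a^2+\bar\alpha^2b^2,\qquad2\bar\beta ab\le\tfrac12\bar\beta^2a^2+2b^2,$$
where $a$ is the earlier coordinate along the path, and use (3.1). Since $\tilde v_1\perp\tilde v_2$, we obtain
$$\|(M^\circ+E)x\|^2+\|(M^\circ-E)x\|^2\le\big(8+(\bar\gamma^2-4)\big)\|x\|^2=2\Theta\|x\|^2,\qquad x\in Z_h.\tag{3.8}$$
This holds first in the model and then, by contraction, for the actual matrices.

In particular $\tilde M^\circ$ has squared operator norm at most $\Theta$. Both factors of $\tilde E'$ are orthogonal to all factors occurring in $\tilde M^\circ$, and $\|\tilde E'\|_2^2=(\bar\beta^2+\bar\gamma^2)/2\le\Theta$. It follows that
$$\|M^\circ+sE'\|_{\rm op}^2\le\Theta,\qquad0\le s\le1.\tag{3.9}$$

Next, remove from $M^\circ+sE$ the term of rank one with factor $w$. In the model the remainder has squared Frobenius norm $\max(h-2,0)+\bar\alpha^2+\bar\beta^2(1+s^2)/2$. Hence
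$$D(M^\circ+sE)\le D_*,\qquad-1\le s\le1.\tag{3.10}$$

Finally, $\tilde M^\circ\pm\tilde E$ and $\tilde M^\circ+\tilde E'$ have squared Frobenius norm $F$, while $\|\tilde M^\circ\|_2^2=F-(\bar\beta^2+\bar\gamma^2)/2$. Moreover
$$2\epsilon F\le\frac{\bar\gamma^2}{64k^2}\le\frac{\bar\gamma^2(1-\mu)^2}{16}\le\eta .$$
Therefore $\|M^\circ\|_2^2\le F-\eta$, whereas $\|M^\circ\pm E\|_2^2$ and $\|M^\circ+E'\|_2^2$ are at least $(1-\epsilon)^2F\ge F-\eta$.

*Step 5: Conclusion.* By the intermediate value theorem there are $s_+,s_-,s'\in[0,1]$ such that
$$M^+=M^\circ+s_+E,\qquad M^-=M^\circ-s_-E,\qquad M'=M^\circ+s'E'$$
all satisfy (3.2). The rule returns the same output for these three matrices. Suppose that it has factor $\rho$, and note that $F-\eta-\Theta=D_*+\eta$.

If the output is a number, (3.9) and (3.10) give
$$D_*+\eta\le D(M')\le\widehat D\le\rho D(M^+)\le\rho D_*.$$

If the output is a matrix, write it as $a\vee x$ with a unit vector $x\in Z_h$. Choose the sign for which $\|(M^\circ\pm E)x\|$ is smaller. By (3.8) and convexity, $\|M^\pm x\|^2\le\Theta$ for this sign. Hence
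$$D_*+\eta\le\|M^\pm\|_2^2-\|M^\pm x\|^2\le\|M^\pm-a\vee x\|_2^2\le\rho D_*.$$

In both cases $\rho\ge1+\eta/D_*\ge1+\eta/(2k)$, which is the assertion. $\square$

### 3.2 A matching upper bound

On $S_2(H_1)\oplus S_2(H_2)$ consider the self-adjoint operator
$$\mathcal A(A,B)=\big(T_2(C,B),\,T_1(C,A)\big).$$
It has norm $\sigma$, and $(U,V)$ is an eigenvector with eigenvalue $\sigma$. Starting from $u_0=(0,\Delta/\|\Delta\|_2)$, $u_{-1}=0$ and $b_0=0$, the Golub–Kahan recursion
$$b_ju_j=\mathcal Au_{j-1}-b_{j-1}u_{j-2},\qquad b_j\ge0,\quad\|u_j\|=1,$$
produces orthonormal vectors which alternate between the two summands. Each step needs one partial inner product. If $b_j=0$, we set $u_j$ and all later vectors and coefficients to zero.

After $k$ steps, let $u$ be a unit vector in the span of $u_{k-1},u_{k-3},\dots$ which maximizes $\|\mathcal Au\|$, and put
$$D_k=\|C\|_2^2-\|\mathcal Au\|^2 .$$
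This is the squared distance from $C$ to the separable operator with factors $u$ and $\mathcal Au$. The procedure therefore defines a $(k,1)$-rule of each type. For $k=2$ it returns $D_0$.

Its analysis rests on an inequality for positive sequences, proved in Section A.3.

**Lemma 3.2.** *Let $k\ge2$, $n\ge2$, $0<x\le1$ and $c_1,\dots,c_{k+1}>0$. Put*
$$Q_j=\sum_{i=1}^jc_i,\qquad R_j=\sum_{i=j}^{k+1}\frac1{c_i},\qquad p_j=\frac{c_{j+1}}{c_j+c_{j+1}}.$$
*If $Q_{k+1}\le nc_1$ and $Q_jR_j\le3/x$ for $1\le j\le k+1$, then*
$$x\le K\,g(k-1,n)\sum_{j=2}^k(1-p_{j-1})p_j .$$

**Theorem 3.2.** *Let $C\in\mathcal C$ and $k\ge2$, and let $n\ge2$ be real. If $0<\|\Delta\|_2^2\le n\langle\Delta,V\rangle^2$, then*
$$D\le D_k\le\big(1+K\,g(k-1,n)\big)D .$$

*Proof.* We turn the recursion into a birth and death chain, as in Karlin and McGregor (1959), and use the test functions from the discrete Hardy inequality [see Miclo (1999)].

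Assume without loss of generality that $\sigma=1$ and $\langle\Delta,V\rangle>0$. Put $x=D_k-D=1-\|\mathcal Au\|^2$. If one of $b_1,\dots,b_{k+1}$ vanishes, the span of $u_0,\dots,u_k$ is invariant under $\mathcal A$. It then contains the nonzero projection of $u_0$ onto the eigenspace for the eigenvalue $1$, as well as both components of this projection. In that case $x=0$. We may therefore assume that $b_1,\dots,b_{k+1}$ and $x$ are positive.

Let $\psi_j=\langle(U,V),u_j\rangle$. Then
$$\psi_j=b_j\psi_{j-1}+b_{j+1}\psi_{j+1}.$$
As long as $b_j>0$, this gives $\psi_j=\psi_0\det(I-J_j)/(b_1\cdots b_j)$, where $J_j$ is the compression of $\mathcal A$ to the span of $u_0,\dots,u_{j-1}$. By strict interlacing, the eigenvalues of $J_j$ are smaller than $1$. Hence $\psi_j>0$.

Put $c_0=0$ and $c_j=b_j\psi_{j-1}\psi_j$. We have
$$\psi_j^2=c_j+c_{j+1},\qquad c_1=\psi_0^2\ge\frac1n,\qquad\sum_jc_j=\sum_{j\text{ even}}\psi_j^2\le1 .$$
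With $p_j=c_{j+1}/\psi_j^2$ it follows that $p_0=1$ and
$$b_j^2=p_{j-1}(1-p_j)=(p_{j-1}-p_j)+(1-p_{j-1})p_j.\tag{3.11}$$

The $b_j$ are coefficients of $C$ in an orthonormal system, so $\sum_jb_j^2\le\|C\|_2^2=1+D$. If the recursion terminates, the last $p_j$ is zero. If it does not, then $c_{j+1}\le c_j$ for infinitely many $j$, and along these indices $p_{j-1}\le2b_j^2\to0$. In both cases, summation of (3.11) yields
$$D\ge\sum_{j=2}^k(1-p_{j-1})p_j.\tag{3.12}$$

It remains to verify that $Q_jR_j\le3/x$. Consider a vector $u'=\sum_if_i\psi_iu_i$, where the sum extends over $i=k-1,k-3,\dots$, and set $f_{k+1}=0$. For $0\le i\le k$ with $i\equiv k\pmod 2$, the coefficient of $u_i$ in $\mathcal Au'$ is $(c_if_{i-1}+c_{i+1}f_{i+1})/\psi_i$. Consequently
$$x\|u'\|^2\le\|u'\|^2-\|\mathcal Au'\|^2=\sum_{1\le i\le k,\ i\equiv k}\frac{(f_{i-1}-f_{i+1})^2}{c_i^{-1}+c_{i+1}^{-1}}.$$
For $1\le j\le k$ with $j\equiv k$, choose $f_{i-1}=R_{\max(i,j)}$. The right-hand side then equals $R_j$, and $\|u'\|^2\ge R_j^2Q_j$. Thus $Q_jR_j\le1/x$.

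For the other indices $j\le k+1$ we obtain, with $Q_0=R_{k+2}=0$,
$$Q_jR_j=Q_{j-1}R_j+1+c_jR_{j+1}\le\frac1x+1+\frac1x\le\frac3x .$$
Lemma 3.2 and (3.12) now give $x\le Kg(k-1,n)D$. $\square$

### 3.3 The optimal order

**Theorem 3.3.** *There is an absolute constant $K$ with the following properties.*

*(a) Let $n=\min(\dim H_1,\dim H_2)<\infty$ and $k\ge2$. Then*
$$\rho_{k,1}(\mathcal C)\le1+Kg(k-1,n).$$
*If $n\ge m(4k)^8$, then*
$$\rho_{k,m}(\mathcal C)\ge1+K^{-1}g(k-1,n/m).$$

*(b) Let both spaces be infinite dimensional and $k\ge3$. If $\tau\ge k$, then*
$$\rho_{k,1}(\mathcal C_\tau)\le1+Kg(k-2,\tau).$$
*If $\tau\ge m(4k)^8$, then*
$$\rho_{k,m}(\mathcal C_\tau)\ge1+K^{-1}g(k-2,\tau/m).$$

*(c) If both spaces are infinite dimensional, then $\rho_{k,m}(\mathcal C)=\infty$ for all $k$ and $m$.*

*Proof.* Let $\phi(L)=4\sinh^2(L/2)=e^L(1-e^{-L})^2$. Since $1-e^{-aL}\le a(1-e^{-L})$ for $a\ge1$, we have
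$$\phi(L')\le a^2e^{a'}\phi(L)\qquad\text{if }a\ge1\text{ and }0\le L'\le\min(aL,\,L+a').\tag{3.13}$$

We begin with the upper bounds. In (a) we may assume that $\dim H_2=n$. Take $\Delta=I$. Then $\|\Delta\|_2^2=n$ and $\langle\Delta,V\rangle\ge1$, so Theorem 3.2 applies.

In (b) we spend one round on computing $\Delta_C$ and run $k-1$ steps from this probe. If $D>k^3\sigma^2$, the output is at most $D+\sigma^2\le(1+k^{-3})D$, and $k^{-3}\le g(k-2,\tau)$. Otherwise
$$\frac{\|\Delta_C\|_2^2}{\langle\Delta_C,V\rangle^2}\le\frac{\operatorname{tr}C}\sigma\le\tau(1+k^3)^{1/2}\le\tau k^2 .$$
Theorem 3.2 gives the factor $1+Kg(k-2,\tau k^2)$, and (3.13) with $a=a'=3$ removes the term $k^2$.

For the lower bounds put $(\ell,\omega)=(k-1,n/m)$ in (a), and $(\ell,\omega)=(k-2,\tau/m)$ in (b). Let
$$\mu=\big((4k)^7/\omega\big)^{1/\ell},$$
and take $\nu=n$ in (a) and $\nu=\tau/(2\mu)$ in (b). In both cases $\mu^{k-1}\nu\ge m(4k)^6$. Moreover $\log(1/\mu)\ge\log(4k)/\ell\ge1/k$, which implies $\mu\le1-\frac1{2k}$. By Theorem 3.1, every rule has factor at least $1+\phi(\log(1/\mu))/(8k)$. We have $k\le3\ell$ and
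$$\frac{\log\omega}\ell\le\min\big\{8\log(1/\mu),\ \log(1/\mu)+18\big\}.$$
The lower bounds thus follow from (3.13).

For (c), apply Theorem 3.1 with $\nu=m(4k)^6\mu^{1-k}$ and let $\mu\to0$. The case $k=1$ follows from the case $k=2$. $\square$

The probes of one round can be evaluated in the same pass through the data. The next result shows that even $\sqrt n$ probes per round do not change the order of the number of rounds.

**Corollary 3.1.** *Let $n=\min(\dim H_1,\dim H_2)$ be finite and sufficiently large, let $1\le m\le\sqrt n$, and let $n^{-1/6}\le\varepsilon\le1$. The least $k$ for which some $(k,m)$-rule has factor $1+\varepsilon$ on $\mathcal C$ is, up to absolute constants,*
$$k_*=\frac{\log n}{\log(2+\varepsilon\log n)}+\Big(\frac{\log^2n}{\varepsilon}\Big)^{1/3}.$$

*Proof.* For $n'\in[\sqrt n,n]$ and $L=\log n'/\ell$ we have $g(\ell,n')=L\phi(L)/\log n'$. The function $L\phi(L)$ is increasing, and its inverse at $y$ is of order $\min\{y^{1/3},\log(2+y)\}$. The solutions $\ell$ of $g(\ell,n')=K\varepsilon$ and of $g(\ell,n')=\varepsilon/K$ are therefore both of order $k_*$. Uniformly in $\varepsilon$ we have $k_*\to\infty$ and $k_*=o(n^{1/16})$. Hence both parts of Theorem 3.3(a) apply. $\square$

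**Remark 3.1.** The upper bounds hold for every operator in the respective class, and so also for empirical covariance operators, at any sample size. The lower bounds use arbitrary orthonormal systems. In $L^2$-spaces on intervals, the hard examples can therefore be taken to be covariances of Gaussian trigonometric polynomials. We have not optimized the constants or the condition $n\ge m(4k)^8$. The lower bounds say nothing about procedures which access the data in other ways than those of Section 2.2.

## 4 Comparison with other procedures

### 4.1 Power iteration

Alternating $T_2$ and $T_1$ without orthogonalization, as in Masak et al. (2023), does not attain the optimal order when started from the identity. Let $\dim H_2=n\ge3$, $\ell=k-1$ and $y=(n-1)^{-1/\ell}$. For orthonormal $e_1,e_2\in H_1$ and a unit vector $f\in H_2$, consider
$$C=\Pi_{e_1}\otimes\Pi_f+\sqrt{y/(n-1)}\;\Pi_{e_2}\otimes(I-\Pi_f).$$
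The squared singular values are $1$ and $y$, so $D=y$. After $\ell$ products the iterate has equal weight in the two singular directions. The $k$-th product supplies the best second factor and leaves the error $y+(1-y)/2$. The resulting ratio is
$$1+\tfrac12\big((n-1)^{1/\ell}-1\big)\ge1+\frac{\log(n-1)}{2\ell}.$$
This iteration thus needs at least $\log(n-1)/(2\varepsilon)$ products to guarantee the factor $1+\varepsilon$. In the range of Corollary 3.1, this is of larger order than $k_*$.

### 4.2 Random probes

Random probes are known to give Frobenius norm guarantees that do not depend on the dimension [see Halko et al. (2011)]. Bakshi and Narayanan (2023) attain the factor $1+\varepsilon$ with $O(\varepsilon^{-1/3}\log(1/\varepsilon))$ products. Theorem 3.2 reduces the logarithm to its power $2/3$.

**Corollary 4.1.** *Let $H_1,H_2$ be finite dimensional and $k\ge3$. There is a randomized rule using $k$ partial inner products which, for each $C\in\mathcal C$, attains the factor $1+K(\log k)^2/k^3$ with probability at least $0.9$.*

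*Proof.* Let $\Delta$ have independent standard normal entries and compute $A=T_2(C,\Delta)$. Then $\mathbb E\|A\|_2^2=\sigma^2+D$, and $\langle A,U\rangle$ is centered normal with variance $\sigma^2$. With probability at least $0.9$,
$$\|A\|_2^2\le20(\sigma^2+D)\qquad\text{and}\qquad|\langle A,U\rangle|\ge\sigma/20 .$$
Run $k-1$ steps from $A$, with the roles of $H_1$ and $H_2$ interchanged. If $D>k^3\sigma^2$, the ratio is at most $1+k^{-3}$. Otherwise Theorem 3.2 applies with $n=16000k^3$, and $g(k-2,16000k^3)\le K(\log k)^2/k^3$. $\square$

The restriction to deterministic rules in Theorem 3.3 is therefore necessary. We do not determine the optimal factor of randomized rules on covariance operators.

## References

Aston, J. A. D., Pigoli, D. and Tavakoli, S. (2017). Tests for separability in nonparametric covariance operators of random surfaces. *Ann. Statist.* 45. arXiv:1505.02023.

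Bagchi, P. and Dette, H. (2020). A test for separability in covariance operators of random surfaces. *Ann. Statist.* 48. arXiv:1710.08388.

Bakshi, A., Clarkson, K. L. and Woodruff, D. P. (2022). Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. *Proc. STOC 2022*.

Bakshi, A. and Narayanan, S. (2023). Krylov methods are (nearly) optimal for low-rank approximation. *Proc. FOCS 2023*.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.

Dette, H., Dierickx, G. and Kutta, T. (2022). Quantifying deviations from separability in space-time functional processes. *Bernoulli* 28. arXiv:2003.12126.

Genton, M. G. (2007). Separable approximations of space-time covariance matrices. *Environmetrics* 18.

Golub, G. and Kahan, W. (1965). Calculating the singular values and pseudo-inverse of a matrix. *SIAM J. Numer. Anal.* 2.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53.

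Karlin, S. and McGregor, J. (1959). Random walks. *Illinois J. Math.* 3.

Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13.

Masak, T., Mayrhofer, M. and Radojičić, U. (2026). Testing covariance separability in high dimensions. arXiv:2607.08388.

Masak, T., Sarkar, S. and Panaretos, V. M. (2023). Separable expansions for covariance estimation via the partial inner product. *Biometrika* 110. arXiv:2007.12175.

Miclo, L. (1999). An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields* 5.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. STOC 2018*.

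Sung, B. and Hoff, P. D. (2025). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*. Kluwer.

## A Proofs of auxiliary results

### A.1 Proof of Proposition 2.1

Since $T_2(C,\cdot)$ is compact, there are $A,B$ of unit Hilbert–Schmidt norm with $\operatorname{tr}(C(A\otimes B))=\sigma$. For any bounded operator $T$, the polar decomposition gives
$$\langle Tf,f\rangle^2\le\langle|T|f,f\rangle\,\langle|T^*|f,f\rangle .$$
Apply this to $T=A\otimes B$ and the eigenvectors of $C$. The Cauchy–Schwarz inequality then yields
$$\sigma^2\le\operatorname{tr}\big(C(|A|\otimes|B|)\big)\,\operatorname{tr}\big(C(|A^*|\otimes|B^*|)\big).$$
Both factors lie in $[0,\sigma]$, so both equal $\sigma$. Thus $U=|A|$ and $V=|B|$ form a maximizing pair, and the singular value equations follow. Clearly $\operatorname{tr}V\ge\|V\|_2=1$.

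The map $T_1(C,\cdot)$ preserves positive semidefiniteness, and $0\preceq U\preceq I$. Hence $T_1(C,I)\succeq\sigma V$. The square root is operator monotone and $0\preceq V\preceq I$, so
$$\Delta_C\succeq\sqrt\sigma\,V^{1/2}\succeq\sqrt\sigma\,V .$$
This gives $\langle\Delta_C,V\rangle\ge\sqrt\sigma$. Finally, $\|\Delta_C\|_2^2=\operatorname{tr}T_1(C,I)=\operatorname{tr}C$. $\square$

### A.2 Proof of Lemma 3.1

The inequalities $0\le t'\le t$ and the $q+1$ linear equations define a compact polytope, which contains $\theta t$. Let $t'$ be a vertex. Suppose that $0<t'(i)<t(i)$ for more than $q+1$ coordinates. Then the homogeneous equations have a nonzero solution supported on these coordinates. We could move from $t'$ in both directions along this solution without leaving the polytope, which is impossible at a vertex. $\square$

### A.3 Proof of Lemma 3.2

Put $\ell=k-1$ and $a_j=c_j/Q_j$. Let $d_1=0$ and $d_j=(1-p_{j-1})p_j$ for $2\le j\le k$, and write $d=\sum_{j=2}^kd_j$. Note that
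$$a_1=1,\qquad1-a_j=\frac{Q_{j-1}}{Q_j},\qquad a_j\ge\frac1{Q_jR_j}\ge\frac x3 .$$

*A bound for all $k$.* For $2\le j\le k$ we have
$$1-p_{j-1}\ge\frac{c_{j-1}}{Q_j}=a_{j-1}(1-a_j),\qquad p_j\ge a_{j+1}.$$
We distinguish three cases.

1. If $c_{j+1}\ge c_j$, then $p_j\ge\frac12$, and hence $d_j\ge x(1-a_j)/6$.
2. If $c_{j-1}\ge c_j$ or $a_{j-1}\ge\frac12$, then $1-p_{j-1}\ge(1-a_j)/2$. Again $d_j\ge x(1-a_j)/6$.
3. If $c_{j-1}<c_j$ and $a_{j-1}<\frac12$, then $j\ge3$. The first case applies to $j-1$ and gives $d_{j-1}\ge x/12$.

In every case $d_{j-1}+d_j\ge x(1-a_j)/12$. Since $\prod_{j=2}^k(1-a_j)=Q_1/Q_k\ge1/n$, summation and the inequality between arithmetic and geometric means yield
$$x\le24\,d\,\frac{n^{1/\ell}}\ell.\tag{A.1}$$

*A bound for large $k$.* Let $\Lambda=1+\log n$ and $J=\lfloor(k+1)/4\rfloor$, and suppose that $J\ge8\Lambda$. From $a_j\le\log(Q_j/Q_{j-1})$ for $j\ge2$ we get
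$$\sum_{j=1}^{k+1}a_j\le\Lambda,\qquad\sum_{j=1}^{k+1}\frac1{a_j}=\sum_{i=1}^{k+1}c_iR_i\le\frac3x\sum_{i=1}^{k+1}a_i\le\frac{3\Lambda}x .$$
Choose $J$ disjoint blocks of four consecutive indices in $\{1,\dots,k+1\}$. By Markov's inequality, at least $J/2$ of them satisfy both
$$\sum_ia_i\le\frac{4\Lambda}J\le\frac12\qquad\text{and}\qquad\sum_i\frac1{a_i}\le\frac{12\Lambda}{xJ},$$
where the sums extend over the block.

In such a block $\{j-1,\dots,j+2\}$ we have $Q_{j-1}/Q_{j+2}=\prod_{i=j}^{j+2}(1-a_i)\ge\frac12$. Since $c_i=a_iQ_i$, any two indices $i,i'$ of the block satisfy
$$\frac{c_i}{c_{i'}}\le W:=\frac{96\Lambda^2}{xJ^2}.$$
In particular $W\ge1$, and
$$d_j+d_{j+1}=p_j(1-p_{j-1})+(1-p_j)p_{j+1}\ge\min(1-p_{j-1},\,p_{j+1})\ge\frac1{2W}.$$
Summing over these blocks gives $d\ge J/(4W)$, that is,
$$x\le384\,d\,\frac{\Lambda^2}{J^3}.\tag{A.2}$$

*Conclusion.* Since $n\ge2$, we have $\Lambda\le\frac52\log n$. If $J\ge8\Lambda$, then $J\ge\ell/8$. The assertion then follows from (A.2) and $g(\ell,n)\ge(\log n)^2/\ell^3$.

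If $J<8\Lambda$, then $\ell\le36\Lambda\le90\log n$. In this case
$$g(\ell,n)\ge(1-e^{-1/90})^2\,\frac{n^{1/\ell}}\ell ,$$
and the assertion follows from (A.1). $\square$
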